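# CUT TREES FROM FEW ROUNDS OF MINIMUM CUT CALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gusfield showed that a Gomory–Hu cut tree of an undirected, capacitated $n$ node graph can be built from $n-1$ successive calls to an oracle that returns a minimum cut between two given nodes. We show that almost as few calls suffice when they must be made in a few simultaneous batches, or rounds. Suppose the oracle's choice among minimum cuts is arbitrary but fixed in advance. For every $r\ge\log\log n$, a randomized algorithm that is always correct builds a cut tree in $O(r)$ rounds with $n-1+O(n/r)$ expected calls. In particular, $n+o(n)$ expected calls and $O(\log\log n)$ rounds suffice. Lower bounds show that the term $n/r$ and the threshold $\log\log n$ are both of the right order. If instead the oracle may break ties after seeing each round, then for connected graphs $\Theta(\log n)$ rounds are necessary and sufficient for $O(n)$ expected calls, and $\omega(\log n)$ rounds suffice for $n+o(n)$.

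**Key words.** network flow, cut tree, adaptivity, randomized algorithms

## 1. Introduction

A *cut tree* of an undirected, capacitated graph $G$ is a weighted tree on the same $n$ nodes with the following property. For any nodes $x$ and $y$, deleting a lightest edge on the tree path between them gives a minimum $(x,y)$ cut of $G$, whose capacity is the weight of that edge. Gomory and Hu [GH] built such a tree with $n-1$ flow computations in contracted graphs. Gusfield [G] removed the contractions. His theorem says that $n-1$ *calls* suffice, where a call names two nodes, and an oracle returns some minimum cut between them together with its capacity. The algorithm has no other access to $G$.

In Gusfield's method each call is chosen from the earlier answers. Define a *round* to be a batch of calls, all chosen before any of them is answered. His method takes $n-1$ rounds, while asking about all pairs takes one round and $\binom n2$ calls. Since all calls concern the same unmodified graph, they are easy to run side by side, and it is natural to ask how many rounds are really needed.

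Cohen, Rodrigues, and Duarte [CRD] studied parallel versions of Gusfield's method experimentally. Anari and Vazirani [AV] put the planar problem in NC by computing polynomially many cuts at once. The closest work is that of Abboud, Krauthgamer, and Trabelsi [AKT], who use $n\log^{O(1)}n$ cut queries in a recursion of logarithmic depth. Their cut tree algorithm contracts nodes and perturbs capacities to make minimum cuts unique. Querying only $G$, they obtain a tree that represents the flow values.

A different line of work lets the algorithm read and modify $G$. It has led to almost linear time algorithms [ALPS], [AKL] and to reductions to polylogarithmically many maximum flows [PKYY], [PY]. Those methods do not operate in Gusfield's model, where $n-1$ calls are necessary. Our results concern calls and rounds in that model, and do not improve those running times.

The answer depends on when the oracle breaks ties. A *fixed* oracle chooses an arbitrary minimum cut for each pair before the algorithm starts. These cuts may cross, and need not follow any common rule. Every deterministic minimum cut program is a fixed oracle. An *adaptive* oracle chooses its answers after seeing all the calls of the current and earlier rounds.

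In this paper we show that, with a fixed oracle and any $r\ge\log\log n$, a cut tree can be computed in $O(r)$ rounds with $n-1+O(n/r)$ expected calls (Theorem 1). We next show that, with an adaptive oracle, a connected graph, and any $r\ge\log n$, it can be computed in $O(r)$ rounds with $n-1+O(n\sqrt{(\log n)/r})$ expected calls (Theorem 2). Both algorithms are randomized, but their correctness and their round bounds hold on every run. Finally, we show that the term $n/r$ and the thresholds $\log\log n$ and $\log n$ are of the right order for algorithms that are always correct (Theorems 3 and 4).

## 2. Splitting supernodes in batches

Let $V$ be the node set of $G$, with $n\ge4$. We write $c(X)$ for the capacity of the cut $(X,V-X)$ and $f(u,v)$ for the minimum capacity of a $(u,v)$ cut. Pairs are unordered, and $\log$ has base 2.

DEFINITION. An *intermediate tree* is a tree whose vertices, called *supernodes*, partition $V$. Each edge $(S,S')$ carries a *cut pair* $(x,y)$, with $x\in S$ and $y\in S'$, such that deleting the edge gives a minimum $(x,y)$ cut of $G$. The edge has weight $f(x,y)$.

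All our algorithms start with the single supernode $V$. Suppose a call on $\{u,v\}$ has returned the side $X$ containing $u$, and that $u$ and $v$ still lie in a common supernode $S$. To *use* the call is to do the following.

1. Replace $S$ by $S\cap X$ and $S-X$, joined by an edge with weight $c(X)$ and cut pair $(u,v)$.
2. For each old edge $(S,S')$ with cut pair $(x,y)$, attach $S'$ to the new part that lies on the same side of the returned cut as $y$. If $x$ is not in that part, replace $x$ in the cut pair by whichever of $u$ and $v$ is.

A call that is not used is *wasted*. When all supernodes are singletons, exactly $n-1$ calls have been used, so only the waste needs to be bounded.

To *sample* a supernode *at rate* $p$ is to call each of its pairs independently with probability $\min(p,1)$. The following algorithm already achieves $O(n)$ calls in $O(\log n)$ rounds with a fixed oracle. It will also serve as a subroutine.

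ALGORITHM DOUBLE. The input is a supernode $S$ with $s$ nodes. For $i=0,1,\dots,\lceil\log s\rceil$, do steps 1 and 2.

1. Sample every current supernode inside $S$ at rate $2^i/s$.
2. Go through the calls in lexicographic order, using each one whose two nodes are still in a common supernode.

The last round calls all remaining pairs, so $S$ is reduced to singletons.

### 2.1. Correctness of the splitting rule

The rule above is essentially that of [G, §3], with cut pairs in place of Gusfield's representatives so that any two nodes of a supernode may be called. We include the proofs for completeness.

LEMMA 1 [GH], [G]. *Let $(X,Y)$ be a minimum $(x,y)$ cut with $y\in Y$, and let $u,v\in X$. Any minimum $(u,v)$ cut remains minimum when all of $Y$ is moved to the side containing $y$.*

*Proof.* Let $W$ be the side not containing $y$. Since $W\cup X$ separates $x$ from $y$, submodularity gives $c(W\cap X)\le c(W)+c(X)-c(W\cup X)\le c(W)$. □

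LEMMA 2. *Using a call turns an intermediate tree into an intermediate tree. An intermediate tree whose supernodes are singletons is a cut tree.*

*Proof.* Apply Lemma 1 in turn to each component of the tree minus $S$, moving the component to the side that contains its node $y$. No move affects $S$ or another component. The result is a minimum $(u,v)$ cut $(Z,V-Z)$, with $u\in Z$, and it is the cut defined by the new edge. The old edges define the same cuts as before.

It remains to check a changed cut pair. Say $y\in Z$ and $x\notin Z$, so that $(x,y)$ becomes $(u,y)$. Then $f(u,v)=c(Z)\ge f(x,y)$. By Lemma 1, some minimum $(u,y)$ cut does not split $V-Z$, and so keeps $x$ and $v$ together. It therefore separates $x$ from $y$ or $u$ from $v$. Hence $f(u,y)\ge f(x,y)$, and the old edge defines a minimum $(u,y)$ cut.

For the last statement, any $(x,y)$ cut separates the ends of some edge on the tree path from $x$ to $y$. Its capacity is thus at least the smallest weight on that path. □

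### 2.2. Counting the calls

From here to the end of §3 the oracle is fixed. Let $X_e$ be a side of its cut for the pair $e$.

DEFINITION. For $b\ge1$, a pair $e$ is *$b$-heavy* if it lies in a supernode $S$ and both $S\cap X_e$ and $S-X_e$ have at least $b$ nodes. Let $w_b(S)$ be the number of $b$-heavy pairs in $S$.

A pair that is not $b$-heavy never becomes so. Also, *at most $m/b$ splits by $b$-heavy pairs are ever made inside a supernode of $m$ nodes*. Indeed, the sum of $\max(|S|/b-1,0)$ over its parts $S$ never increases, and each such split lowers it by one.

After sampling $S$, our algorithms process the answers in *passes*. A pass goes through a list of pairs of $S$ in lexicographic order. At its turn a pair is *eligible* or not, by a rule that depends only on the pair, its cut, and the current supernodes. The pair is used if it is eligible and was called. In a *$b$-pass*, eligible means $b$-heavy.

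Each list will be determined by the oracle and the supernodes at the start of the round, and the lists of one round will be disjoint. The algorithm needs to test membership and eligibility only for called pairs, whose cuts it knows. The next lemma adapts the sampling argument of Karger, Klein, and Tarjan [KKT].

LEMMA 3. *Consider a pass made after sampling $S$ at rate $p$.*

(a) *If $p\le1$, the expected number of used pairs is $p$ times the expected number of eligible pairs. The expected number of wasted calls on the list is $p$ times the expected number of ineligible pairs.*

(b) *In a $b$-pass, let $U$ pairs be used, and let $N$ listed pairs be $b$-heavy at the end. If $p\ge1$ then $N=0$. In all cases, $p\,\mathbf E N\le\mathbf E U\le |S|/b$.*

*Proof.* Reveal whether a pair was called only at its turn. Its eligibility is already determined then, and it is called with probability $p$. This gives (a).

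In (b), a pair that is $b$-heavy at the end was eligible and was not used. If $p\ge1$ there is no such pair, and otherwise (a) applies. □

COROLLARY 1. *Algorithm DOUBLE makes at most $5(s-1)/2$ expected calls.*

*Proof.* The first round makes $(s-1)/2$ expected calls. Step 2 is a 1-pass, so by Lemma 3(b) the expected number of calls in a later round is at most twice the expected number used in the round before. In all, $s-1$ calls are used. □

## 3. A cut tree in $O(\log\log n)$ rounds

Halving supernodes in each round would take $\log n$ rounds, and a large batch can waste most of its calls on one balanced cut. We deal with both difficulties by first making a sparse *probe*. A probe either shrinks supernodes polynomially or leaves sets in which almost every cut is very unbalanced. Such sets can then be *peeled* by large batches with little waste.

### 3.1. Probing a supernode

PROCEDURE PROBE$(S,b,d)$. Here $b\ge1$, $d>0$, and $s=|S|\ge\max(2,b^2)$. Put $h=s^{3/4}$.

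1. Sample $S$ at rate $d/s$ and make an $h$-pass over all its pairs.
2. In a second round, sample each resulting part $B$ at rate $d/|B|$. Make a $b$-pass over those pairs of $B$ that are *not* $h$-heavy at the start of this round.

Every part $B$ has at least $h$ nodes. No split in step 2 leaves $h$ or more nodes on both sides, so at most one final part of $B$ has $h$ or more nodes. Call it the *core* $C_B$, and put $C_B=\emptyset$ if there is none.

We say that the nodes outside the cores *drop*. They now lie in supernodes with fewer than $s^{3/4}$ nodes. Hence a node that has dropped
$$L=\lceil\log_{4/3}\log n\rceil$$
times is a singleton.

LEMMA 4. *PROBE makes at most $ds$ expected calls, and*
$$\mathbf E\sum_B\frac{w_b(C_B)}{|B|}\le\frac{2s}{bd}.$$
*If $b=1$ and $d\ge s$, it reduces $S$ to singletons.*

*Proof.* Each of the two rounds makes at most $ds/2$ expected calls.

A $b$-heavy pair of $C_B$ either was $h$-heavy in $B$, or was on the list in step 2. By Lemma 3(b), the expected total number of pairs of the first kind is at most $s^2/(hd)$. Since $|B|\ge h$, they contribute at most $s^2/(h^2d)=\sqrt s/d\le s/(bd)$. Given $B$, the expected number of pairs of the second kind is at most $|B|^2/(bd)$. These contribute at most $s/(bd)$ as well.

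If $d\ge s$, there are no pairs of either kind in any final part. For $b=1$ this means that all parts are singletons. □

### 3.2. Finishing a small set of nodes

The next algorithm is fast, but too costly to apply to all of $V$. As in Valiant's algorithm for finding a maximum [V], it spends more calls per node as fewer nodes survive.

ALGORITHM FINISH. The input is a collection of supernodes with $m$ nodes in all. Give each a counter $j=0$, and put $d_0=(6L)^4$ and $d_{j+1}=d_j^{5/4}$. Repeat the following until only singletons remain. Apply PROBE$(S,1,d_j)$ simultaneously to every nonsingleton $S$, where $j$ is its counter. Give the cores counter $j+1$ and the other parts counter $j$.

LEMMA 5. *FINISH takes $O(L)$ rounds and makes $O(L^5m)$ expected calls.*

*Proof.* In each probe a node drops or its counter rises. For some $j=O(L)$ we have $d_j\ge n$, and a probe with that counter leaves only singletons. This bounds the rounds.

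A core never has exactly one node, so $w_1(C_B)=\binom{|C_B|}2\ge|C_B|^2/4$. By Lemma 4 and the Cauchy–Schwarz inequality, a probe with counter $j$ satisfies
$$\mathbf E\sum_B|C_B|\le\Big(s\;\mathbf E\sum_B|C_B|^2/|B|\Big)^{1/2}\le s\sqrt{8/d_j}.$$
Let $m_j$ be the expected number of nodes that ever have counter $j$. A node takes part in at most $L$ probes with that counter, so $m_{j+1}\le Lm_j\sqrt{8/d_j}$. Hence
$$m_{j+1}d_{j+1}\le\sqrt8\,L\,d_j^{-1/4}\,m_jd_j\le m_jd_j/2 .$$
The expected number of calls is at most $\sum_jLm_jd_j\le2Ld_0m$. □

### 3.3. Peeling with little waste

PROCEDURE PEEL$(S,b,p)$. Here $|S|\ge b\ge2$ and $p\le1/|S|$. Sample $S$ at rate $p$. A call is *heavy* if its pair is $b$-heavy at the start of the round, and *light* otherwise. Make a pass over the pairs that are not $b$-heavy at the start. A pair is eligible if it lies in a supernode with at least $b$ nodes.

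At most one resulting part has $b$ or more nodes. Call it the *remainder* $R$, and put $R=\emptyset$ if there is none. The nodes of $S-R$ are *peeled*.

LEMMA 6. *Let $\varepsilon=p|S|$, let $a=\mathbf E|S-R|$, and let $H=p\,w_b(S)$ be the expected number of heavy calls. Then the expected number of wasted light calls is at most $\varepsilon a$, and $a\ge\varepsilon|S|/6-H$.*

*Proof.* An ineligible pair has a peeled node, so there are at most $|S|\,|S-R|$ such pairs. Lemma 3(a) gives the first claim.

Each pair in $R$ was initially $b$-heavy or was eligible, and at most $|S-R|$ calls are used. By Lemma 3(a), $p\,\mathbf E\binom{|R|}2\le a+H$. Since $|R|\ne1$,
$$\binom{|R|}2\ge\frac{|R|^2}4\ge\frac{|S|\,(|S|-2|S-R|)}4 .$$
Thus $\varepsilon(|S|-2a)\le4(a+H)$, and $\varepsilon\le1$ gives the second claim. □

We peel repeatedly, raising the rate as the remainders shrink. Fix an integer $r\ge36$.

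DEFINITION. A *schedule with threshold $b$* starts with some supernodes of at least $b$ nodes, each having a *clock* set to $r$. In each round, every supernode $S$ in the schedule is peeled at a rate $p\le36/(k|S|)$, where $k$ is its clock and $p$ is determined by the earlier rounds. The round is *full* for $S$ if equality holds. The remainder gets clock $k-1$ after a full round, and clock $k$ otherwise. Peeled nodes leave the schedule. Between rounds a remainder may be withdrawn, or split into parts of at least $b$ nodes that inherit its clock. A supernode whose clock reaches 35 *expires* and leaves.

LEMMA 7. *Suppose a schedule with boundedly many rounds makes $H$ heavy calls in expectation. Then the expected number of nodes that expire is at most $n(35/r)^6+H$. The expected number of wasted light calls is at most $72n/r+H$.*

*Proof.* Let $M_k$ be the expected number of nodes that ever have clock $k$, and let $H_k$ be the expected number of heavy calls made at clock $k$. A node takes part in at most one full round at clock $k$, and reaches clock $k-1$ only by surviving that round. By Lemma 6,
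$$M_{k-1}\le(1-6/k)M_k+H_k\le(1-1/k)^6M_k+H_k .$$
Hence $M_k\le n(k/r)^6+H$, which for $k=35$ is the first claim.

The expected number of nodes peeled at clock $k$ is at most $M_k-M_{k-1}$. By Lemma 6 and summation by parts, the expected light waste is at most
$$\sum_{k=36}^r\frac{36}k(M_k-M_{k-1})\le\frac{36n}r+\sum_{k=36}^{r-1}\frac{36}{k(k+1)}\Big(\frac{nk^2}{r^2}+H\Big)\le\frac{72n}r+H.\qquad\square$$

### 3.4. The complete method

ALGORITHM BATCH. The parameter is an integer $r\ge\max(L,36)$. Within each step, different supernodes are handled in the same rounds.

1. Call a supernode *active* if it has at least $r^{32}$ nodes and has not been frozen. Repeat $5r$ times: apply PROBE$(S,r^{16},r^{-2})$ to every active $S$, and *freeze* each core with $|C_B|\ge|B|/2$.
2. Run a schedule with threshold $r^{16}$ on the frozen supernodes. Make every round full, and discard the heavy calls. Withdraw the remainder of a frozen supernode $F$ once it has fewer than $|F|/r^6$ nodes.
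3. Apply FINISH to all supernodes with at least $r^{32}$ nodes.
4. Run a schedule with threshold $r$ on all supernodes with at least $r$ nodes. After the pass of each PEEL, make an $r$-pass, with the same sample, over the pairs that were $r$-heavy at the start of the round. The first round is full. Later, a supernode $S$ with clock $k$ has rate $\min(2p,\,36/(k|S|))$, where $p$ was the rate of the supernode containing it in the previous round.
5. Apply DOUBLE to all supernodes with at least $r$ nodes.
6. Until only singletons remain, make and use one call in every nonsingleton supernode.

We can now prove the main theorem.

THEOREM 1. *Let $G$ be any undirected, capacitated graph, accessed through a fixed oracle, and let $r\ge\log\log n$. There is a randomized algorithm that always computes a cut tree of $G$, always takes $O(r)$ rounds, and makes $n-1+O(n/r)$ expected calls.*

*Proof.* Increasing $r$ by at most a constant factor, we may assume that it is an integer at least $\max(L,36)$. Run BATCH. By Lemma 2 it produces a cut tree. We show that every step takes $O(r)$ rounds and wastes $O(n/r)$ expected calls.

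*Step 1.* This takes $10r$ rounds and, by Lemma 4, makes at most $5n/r$ expected calls.

Give an active node that has dropped $i$ times the weight $2^{-i}$, and give all other nodes weight zero. Nodes in the same supernode have equal weight. In each part $B$ of a probe, either the core is frozen or more than half the nodes drop. In both cases the weight of $B$ falls to at most $3/4$ of its value. So the number of nodes still active at the end is at most
$$2^L(3/4)^{5r}n\le2^{-r}n\le n/r^6 .$$
Put $b=r^{16}$. A frozen core contains at least half of its part $B$, so Lemma 4 gives
$$\mathbf E\sum_{F\text{ frozen}}\frac{w_b(F)}{|F|}\le5r\cdot\frac{4n}{b\,r^{-2}}=\frac{20n}{r^{13}}.\tag{1}$$

*Step 2.* Frozen supernodes have at least $r^{24}\ge b$ nodes, so the schedule is well defined. It takes at most $r$ rounds. A round on a remainder $S$ of $F$ makes at most $w_b(S)/|S|\le r^6w_b(F)/|F|$ expected heavy calls. By (1), $H\le20n/r^6$. By Lemma 7, the expected waste is $O(n/r)$, and $O(n/r^6)$ nodes expire in expectation.

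*Step 3.* Each node handled here was still active after step 1, was withdrawn in step 2, or expired in step 2. The expected number of such nodes is $O(n/r^6)$. By Lemma 5, this step takes $O(L)$ rounds and makes $O(L^5n/r^6)=O(n/r)$ expected calls.

*Step 4.* All supernodes now have fewer than $r^{32}$ nodes. Follow the supernode containing a given node. Its rate starts above $r^{-33}$, never decreases, never exceeds 1, and has doubled in every round that is not full. Hence the schedule takes at most $r+33\log r$ rounds.

The first round makes at most $18n/r$ expected calls. A pair that is $r$-heavy at the start of a later round was on the list of the preceding $r$-pass, and was still $r$-heavy at its end. Rates at most double. So by Lemma 3(b), the expected number of heavy calls in a later round is at most twice the expected number of calls used in the $r$-passes of the round before. All the $r$-passes together use at most $n/r$ calls. Thus $H\le20n/r$. By Lemma 7, the expected waste and the expected number of expired nodes are both $O(n/r)$.

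*Step 5.* Only nodes that expired in step 4 are handled here. This takes $O(\log r)$ rounds and, by Corollary 1, makes $O(n/r)$ expected calls.

*Step 6.* All supernodes now have fewer than $r$ nodes. This step takes fewer than $r$ rounds and wastes nothing. □

For $r>n$, only step 6 makes calls, and we recover Gusfield's bound of exactly $n-1$.

## 4. Adaptive oracles

Lemma 3 relies on the cuts being independent of the sample. Against an adaptive oracle we use the structure of minimum cuts instead. In this section $G$ is connected by edges of positive capacity.

LEMMA 8 [DV]. *Let $K\subseteq V$ have at least two nodes, and let $\lambda$ be the least capacity of a cut that splits $K$. There is a cyclic order of $K$ such that every cut of capacity $\lambda$ that splits $K$ divides it into two arcs.*

Dinitz and Vainshtein state this as follows (see [BP] for complete proofs). The set $K$ can be mapped to the vertices of a cactus so that each such division arises by deleting a bridge or two edges of one cycle. To obtain the cyclic order, double the bridges, take an Euler tour, and list the nodes of $K$ by first visit. We need this order only in the analysis.

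### 4.1. The waste in one round

In a *sorted round* we sample a supernode, go through the answers in nondecreasing order of capacity, and use each call whose nodes are still in a common supernode.

LEMMA 9. *Let a sorted round at rate $p=\varepsilon/s$, with $\varepsilon\le1$, split a supernode $S$ of size $s$ into parts of sizes $s_i$. Put $\Delta=\sum_is_i(1-s_i/s)$, and let $q=\varepsilon(s-1)/2$ be the expected number of calls. For every adaptive oracle and every $\gamma>0$, the expected waste is at most*
$$(4\gamma+6\varepsilon)\,q+(2\varepsilon/\gamma)\,\mathbf E\Delta .$$

*Proof.* For each $\lambda$, the relation "$x=y$ or $f(x,y)\ge\lambda$" is an equivalence relation on $S$. The *class* of a pair $\{u,v\}$ is the equivalence class $K$ that contains it at level $\lambda=f(u,v)$. Then $\lambda$ is the least capacity of a cut splitting $K$. For each class, fix in advance an order as in Lemma 8.

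A cut $X$ of capacity $\lambda$ cannot split two classes $K$ and $K'$ of level $\lambda$. To see this, take a cut $Y$ of capacity less than $\lambda$ with $K\subseteq Y$ and $K'\cap Y=\emptyset$. If $X$ split both, then $X\cap Y$ would split $K$ and $X\cup Y$ would split $K'$. This gives the contradiction
$$2\lambda\le c(X\cap Y)+c(X\cup Y)\le c(X)+c(Y)<2\lambda .$$

Fix a class $K$ of level $\lambda$, and consider the moment when all answers of capacity at most $\lambda$ have been processed. So far $K$ has been split only by calls of class $K$. Let $C$ be its largest part, and let $P_K$ be the number of its pairs that have been separated. Each node of $K$ is separated from at least $|K-C|$ others, so $P_K\ge|K|\,|K-C|/2$. The pairs counted by $P_K$ have class $K$, and the whole round separates $s\Delta/2$ pairs. Hence $\sum_KP_K\le s\Delta/2$.

Put $g=\lceil\gamma/(p|K|)\rceil$. A call of class $K$ is *crowded* if one of its nodes is within distance $g$, in the cyclic order, of a node of another call of class $K$. This depends only on the sample. Given that a pair is called, it is crowded with probability at most $2(2g+1)|K|p\le4\gamma+6\varepsilon$. The crowded calls thus account for the first term of the bound.

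Now take a wasted call of class $K$ that is not crowded. Its nodes have been separated, so one of them, $z$, is outside $C$. The used call that separated $z$ from $C$ divides $K$ into two arcs. The arc containing $z$ is disjoint from $C$. It also contains a node of that used call, which is at distance more than $g$ from $z$. So the $g$ nodes following $z$ in one of the two directions lie in $K-C$. Charge the wasted call to these nodes.

Two calls charging the same node from the same direction would be crowded, so each node is charged at most twice. The number of wasted, uncrowded calls of class $K$ is therefore at most $2|K-C|/g\le4pP_K/\gamma$. Summing over $K$ gives at most $2\varepsilon\Delta/\gamma$. □

### 4.2. The method

ALGORITHM SORTED. The parameter is $r\ge\max(\ln n,960)$.

1. Give the supernode $V$ the real-valued clock $r$.
2. While there are nonsingleton supernodes with clock at least 960, make a sorted round on all of them. For a supernode of size $s$ and clock $k$, take $\varepsilon=24/k$, and give a resulting part of size $s_i$ the clock $k-1+480(1-s_i/s)$.
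3. Until only singletons remain, call $\lfloor|S|/2\rfloor$ disjoint pairs in each supernode $S$, and use each call whose nodes are still together at its turn.

Define the *potential* of a supernode of size $s$ and clock $k$ to be $(s-1)/k^2$.

LEMMA 10. *In a round of step 2, the expected total potential of the parts of a supernode is at most the potential of that supernode.*

*Proof.* Let $x_i=1-s_i/s$, let $k_i$ be the new clocks, and let $U$ calls be used. There are $U+1$ parts, so $\sum(s_i-1)=s-1-U$ and $\sum(s_i-1)x_i=\Delta-U$.

We have $(1+y)^{-2}\le1-y$ for $0\le y\le1/2$, and $(1+y)^{-2}\le1-3y$ for $-1/960\le y\le0$. Taking $y=(480x_i-1)/k$ gives $k^2/k_i^2\le1+(3-480x_i)/k$. Since $k\ge960$,
$$k^2\sum_i\frac{s_i-1}{k_i^2}\le s-1+\frac{3(s-1)}k-\frac U2-\frac{480\Delta}k .$$
Lemma 9, with $\gamma=1/20$ and $\varepsilon\le1/40$, gives
$$\mathbf EU\ge\frac q2-40\varepsilon\,\mathbf E\Delta=\frac{6(s-1)-960\,\mathbf E\Delta}k .$$
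Combining the two inequalities proves the lemma. □

THEOREM 2. *Let $G$ be connected and accessed through an adaptive oracle, and let $r\ge\log n$. There is a randomized algorithm that always computes a cut tree of $G$, always takes $O(r)$ rounds, and makes $n-1+O(n\sqrt{(\log n)/r})$ expected calls.*

*Proof.* We may assume $r\ge960$. Run SORTED, which is correct by Lemma 2.

Since $1-s_i/s\le\ln(s/s_i)$, the quantities $1-s_i/s$ along the history of any one node sum to at most $\ln n$. Hence step 2 takes at most $r+480\ln n=O(r)$ rounds. A round of step 3 separates all its called pairs, and so leaves parts of size at most $\lceil|S|/2\rceil$. Step 3 therefore takes at most $\lceil\log n\rceil$ rounds.

Let $N(y)$ be the expected number of nodes that ever lie in a nonsingleton supernode with clock at most $y$. For this count, stop following a supernode as soon as its clock is at most $y$. By Lemma 10, the stopped supernodes have expected total potential at most $n/r^2$. One of size $s\ge2$ has potential at least $s/(2y^2)$. Thus
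$$N(y)\le\min(2ny^2/r^2,\;n).$$
In particular, step 3 makes $O(N(960)\log n)=O(n/r)$ expected calls.

Let $W$ be the expected waste of step 2, which therefore makes at most $n+W$ expected calls. Summing Lemma 9 over all its rounds and supernodes gives
$$W\le4\gamma(n+W)+6\,\mathbf E\sum\varepsilon q+\frac2\gamma\,\mathbf E\sum\varepsilon\Delta .$$
The product $\varepsilon q$ is 288 times the potential of the supernode. So the first sum has expectation $O(r)\cdot n/r^2=O(n/r)$.

For the second sum, note that each node contributes its own quantity $1-s_i/s$ to $\Delta$. If $k(v)$ is the smallest clock at which the supernode of $v$ is sampled, then $\sum\varepsilon\Delta\le24\ln n\sum_v1/k(v)$. Moreover,
$$\mathbf E\sum_v\frac1{k(v)}\le\int_0^\infty\frac{N(y)}{y^2}\,dy\le\frac{3n}r .$$
Taking $\gamma=\frac18\sqrt{(\ln n)/r}\le\frac18$ gives $W=O(n\sqrt{(\log n)/r})$. □

## 5. Lower bounds

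In this section an *$r$-round algorithm* is a randomized algorithm that takes at most $r$ rounds and always outputs a correct cut tree, including its weights. In each proof we fix its coins and draw the graph at random. A bound on the average then holds, in expectation over the coins, for some single graph.

LEMMA 11. *When such an algorithm stops, every edge of $G$ crosses some returned cut.*

*Proof.* If the edge $xy$ does not, raise its capacity by one. All the answers remain valid, but $f(x,y)$ changes. The output is then wrong for one of the two graphs. □

THEOREM 3. *For odd $n$, every $r$-round algorithm makes at least $n-3+n/(8r)$ expected calls on some tree with some fixed oracle.*

*Proof.* Choose a uniform perfect matching of $\{1,\dots,n-1\}$. For each matched pair $x<y$, join $x$ to $y$ with capacity 2 and join $x$ to node $n$ with capacity 1. On a call $u<v$, the oracle cuts off $\{v\}$ if $v$ is the mate of $u$. Otherwise it cuts off $u$ together with its mate. Each answer crosses one edge. By Lemma 11, the number of calls is $n-1$ plus the number of repeated answers.

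After each round, reveal the mate of the smaller node of every call, and call both mates *exposed*. This information determines the answers. Given it, the matching on the unexposed nodes is uniform.

Let $A_t$ be the set of unexposed nodes that are the smaller node of some call in round $t$, and let $k_t=|A_t|$. For each $x\in A_t$ choose one such call, $\{x,\varphi(x)\}$. At least $\binom{k_t}2-k_t$ pairs $x<y$ in $A_t$ have $y\ne\varphi(x)$. Each is matched with probability at least $1/n$, and in that event the two chosen calls receive the same answer. Different matched pairs give different repeats.

By Lemma 11 every matched pair is eventually exposed, so $(n-1)/2\le\sum_tk_t\le n$. By the Cauchy–Schwarz inequality, the expected number of repeats is at least
$$\mathbf E\sum_{t=1}^r\frac{k_t^2-3k_t}{2n}\ge\frac{(n-1)^2}{8rn}-\frac32\ge\frac n{8r}-2.\qquad\square$$

THEOREM 4. *Let $n$ be a power of two, and consider any $r$-round algorithm.*

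(a) *It makes at least $\frac14n^{1+2^{-r}}$ expected calls on some path in which every pair has a unique minimum cut.*

(b) *If it is correct for adaptive oracles, it makes at least $\frac18n^{1+1/r}$ expected calls on some cycle with unit capacities and some adaptive oracle.*

*Proof.* In both parts the nodes are placed in positions $1,\dots,n$ uniformly at random. We choose powers of two $n\ge s_0\ge\dots\ge s_r=2$. The *$t$-segments* are the consecutive blocks of $s_t$ positions. At the start we reveal the node set of each 0-segment, and after round $t$ that of each $t$-segment.

(a) Join positions $i$ and $i+1$ with capacity $n/2^j$, where $2^j$ is the largest power of two dividing $i$. Every subpath has a unique lightest edge, so minimum cuts are unique. For two nodes in different $t$-segments, that edge lies between $t$-segments.

If $n^{2^{-r}}<2$, the bound follows from Lemma 11. Otherwise let $d\ge1$ be the largest power of two with $(2d)^{2^r}\le n$, so that $d>n^{2^{-r}}/4$. Put $s_t=(2d)^{2^{r-t}}/d$. Then $s_{t-1}=ds_t^2$.

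Call all 0-segments *fresh*. A $t$-segment is fresh if it lies in a fresh $(t-1)$-segment and no call of round $t$ has both its nodes in it. After round $t$, also reveal the positions of all nodes outside fresh $t$-segments. The revealed information determines all answers so far. It is unchanged when nodes are permuted within fresh $t$-segments, so the order within each of them remains uniform.

A call of round $t$ therefore falls inside one $t$-segment of a fresh $(t-1)$-segment with probability at most $s_t/s_{t-1}$. In expectation it removes at most $s_t^2/s_{t-1}=1/d$ nodes from fresh segments. The edge inside an $r$-segment is returned only by a call on its two ends, so by Lemma 11 no $r$-segment is fresh. All $n$ nodes are thus removed, and the expected number of calls is at least $dn$.

(b) Join the positions in a cycle with unit capacities. Let $d$ be the largest power of two with $2d^r\le n$, so that $d\ge n^{1/r}/4$, and put $s_t=2d^{r-t}$. In round $t$, answer a call $u<v$ with the $t$-segment of $u$ if that segment does not contain $v$, and with $\{u\}$ otherwise. Both are minimum cuts.

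The revealed node sets determine the answers, and given them the order within each segment is uniform. So each call of round $t$ receives a singleton answer with probability at most $s_t/s_{t-1}=1/d$. By Lemma 11, each of the $n/2$ edges inside $r$-segments needs a singleton answer, and one such answer serves only one of these edges. The expected number of calls is therefore at least $dn/2$. □

## 6. Additional comments and extensions

(1) By Theorem 3, an algorithm that always makes exactly $n-1$ calls needs at least $n/16$ rounds for odd $n$. By Theorem 4(a), even $n\log^{O(1)}n$ calls require $(1-o(1))\log\log n$ rounds for $n$ a power of two.

(2) Randomization is necessary in Theorem 1. A deterministic algorithm for fixed oracles need never repeat a call, and then any sequence of valid answers is consistent with some fixed oracle. So Theorem 4(b) applies to it, and $O(n)$ calls require $\Omega(\log n)$ rounds.

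(3) A randomized minimum cut program can serve as a fixed oracle, provided it always returns a minimum cut, uses its own independent coins, and has its first answer for each pair stored.

(4) Sections 2 and 3 use only the symmetry and submodularity of $c$. Theorem 1 therefore holds for every symmetric submodular function, including the cut function of a weighted hypergraph.

(5) Testing and using an answer takes $O(n)$ time. We count only rounds of oracle calls, and make no claim about the parallel time of the processing between rounds. The constants have not been optimized.

(6) For adaptive oracles, the right number of extra calls remains open. Theorem 3 gives $n/(8r)-2$ as a lower bound, and Theorem 2 gives $O(n\sqrt{(\log n)/r})$ as an upper bound.

## 7. Conclusion

Gusfield's theorem shows that a cut tree can be computed without contraction. We have shown that its long chain of dependent calls can also be avoided, at the price of randomization and $o(n)$ further expected calls. When ties are broken in advance, $O(\log\log n)$ rounds suffice, and this is optimal. When an adversary breaks ties after seeing each round, the optimal number of rounds for $O(n)$ expected calls on connected graphs is $\Theta(\log n)$.
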